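\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\VC}[1]{\mathrm{VC}(#1)}
\newcommand{\indic}[1]{\mathbf{1}\left[#1\right]}
\newcommand{\F}{\mathbb{F}}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}.}

\title{Inembeddability of VC Classes into\\ Maximum Classes and Partial Cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long-studied route to sample compression is to embed a concept class into a maximum class of comparable VC dimension. Rubinstein, Rubinstein \& Bartlett showed that such an embedding may have to double the dimension, and Chase, Chornomaz, Hanneke, Moran \& Yehudayoff that it may have to increase it exponentially. We show that the increase is unbounded even if the larger class is only required to be a partial cube, that is, an isometric subgraph of the binary cube. For all $d\ge 16$ and $n\ge d^{20}$ we construct a VC-$d$ class in the $n$-cube such that every partial cube containing it, and so every maximum or extremal class containing it, has VC dimension $\Omega(d\log\log n)$. For $d\ge\log n$ the bound improves to $\Omega(d\log n)$. Both bounds hold for any larger class in which every two concepts at distance more than $n^{0.9}$ have a third concept between them. The proofs use counting in place of topology. Finally we show that our classes cannot be covered by boundedly many partial cubes of bounded VC dimension.
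\end{abstract}

\section{Introduction}

A concept class of VC dimension $d$ in the binary $n$-cube has at most $\sum_{i\le d}\binom ni$ concepts~\cite{VC71,S72,Sh72}. The classes attaining this bound, called maximum, are highly structured. They belong to the wider family of extremal (also ample, or lopsided) classes~\cite{L83,BCDK06}. Extremal classes are in turn isometric: any two concepts are joined, within the class, by a shortest path of the cube. Isometric classes, or partial cubes, form a much larger family, which also contains the topes of oriented matroids and of complexes of oriented matroids~\cite{CKP20}.

Interest in embedding general classes into structured ones comes from the Sample Compression conjecture~\cite{LW86,FW95}, which asks for compression schemes of size $O(d)$ for all VC-$d$ classes. Schemes of size $d$ exist for maximum classes~\cite{FW95} and for extremal classes~\cite{MW16}, and they pass to subclasses. The general bounds, $2^{O(d)}$ by Moran \& Yehudayoff~\cite{MY16} and recently $O(d^2\log^2d)$ by Cai \emph{et al.}~\cite{Cai26}, leave open how far the VC dimension must rise under an embedding.

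Rubinstein \& Rubinstein~\cite{RR12} showed that an additive constant does not suffice for embeddings into maximum classes. Rubinstein, Rubinstein \& Bartlett~\cite{RRB14} then constructed, for even $d$, VC-$d$ classes contained in no maximum class of dimension below $2d$. Chase \emph{et al.}~\cite{CCHMY24} raised this to $2^d-1$, also for extremal classes, by proving that an extremal VC-$D$ class has dual VC dimension at most $2D+1$. They asked whether some function of $d$ always suffices~\cite[Open Question~1]{CCHMY24}. Related topological obstructions are studied in~\cite{CMW25,BHHLT26}. The argument of~\cite{CCHMY24} rests on the contractibility of the cubical complex of an extremal class. This property fails for partial cubes, as the hexagon in the $3$-cube shows. Chepoi, Knauer \& Philibert~\cite{CKP20,CKP22} studied embeddings of partial cubes into extremal classes, and showed that these cost nothing in VC dimension $2$.

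We consider the step from a general class to a partial cube, and prove that this step alone has unbounded cost. For every $d\ge16$ and $n\ge d^{20}$ there is a VC-$d$ class $C$ in the $n$-cube such that every partial cube $M\supseteq C$ satisfies
\[
|M|\ \ge\ n^{\Omega(d\log\log n)}\qquad\text{and}\qquad \VC{M}\ =\ \Omega(d\log\log n)\enspace.
\]
This is Theorem~\ref{thm:main}. It replaces the factor $2$ of~\cite{RRB14} by a factor that grows with $n$ for fixed $d$, and it shows that the question of~\cite{CCHMY24} has a negative answer even when extremal classes are replaced by partial cubes. When $d\ge\log n$ we obtain the factor $\Omega(\log n)$. By comparison, the examples of~\cite{CCHMY24} need $\log n\ge2^{d+1}-1$, so the factor $(2^d-1)/d$ proved there is $O(\log n/\log\log n)$. We use very little of the isometry of $M$: it is enough that any two of its concepts at distance more than $n^{0.9}$ have a third concept between them.

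The proof follows a random walk in $M$. At each step we travel part of the way towards a target in $C$, which is constant on certain blocks of coordinates except along a sparse random curve. A shortest path cannot change a coordinate on which it already agrees with the target. So once it has changed many coordinates in a block, the changed coordinates avoid the curve, and this reveals a good deal about which curve was chosen. Later targets are arranged to preserve such records, although they are independent of the curves recorded. The walk ends at a concept that records many independent curves, and therefore $M$ is large.

The main difficulty is to keep the VC dimension of the targets bounded, because $M$ decides which block changes first. We do so by deliberately abandoning records, following a rule under which an ordered tree increases lexicographically at each step. The auxiliary tools are standard: the deletion method for sparse hypergraphs, and a moment bound under limited independence as in~\cite{BR94}. The fact that lines in a finite plane combine small VC dimension with strong pseudorandomness was used by Alon, Moran \& Yehudayoff~\cite{AMY16} to rule out embeddings into half-spaces of bounded dimension.

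\myparagraph{Organisation} Definitions are collected in Sect.~\ref{sec:background}. Section~\ref{sec:counting} introduces splitting schemes and uses them to bound cardinality from below. Sections~\ref{sec:affine} and~\ref{sec:trees} construct two schemes, the second with targets of bounded VC dimension. The inembeddability theorem is deduced in Sect.~\ref{sec:main} and extended to coverings in Sect.~\ref{sec:cover}. Section~\ref{sec:conc} concludes.

\section{Background and Definitions}\label{sec:background}

A \emph{concept class} is a subset of $\{0,1\}^\Omega$, where $\Omega$ is a finite set of coordinates. We write $[n]=\{1,\ldots,n\}$, use $\oplus$ for addition modulo $2$, and take logarithms to base $2$. Distance means Hamming distance. The \emph{density} of a subset $A$ of $B$ is $|A|/|B|$.

\subsection{Special Concept Classes}

A class $C$ \emph{shatters} a set of coordinates if it realises every labelling of that set, and $\VC C$ is the largest size of a shattered set. Put $\Phi_k(r)=\sum_{i=0}^k\binom ri$.

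\begin{lemma}[Sauer's Lemma~\cite{VC71,S72,Sh72}]
A class of VC dimension at most $k$ on $r$ coordinates has at most $\Phi_k(r)$ concepts.
\end{lemma}

We have $\Phi_k(r)\le(r+1)^k$, and the usual estimate $\Phi_k(r)\le(\mathrm er/k)^k$ gives
\begin{equation}\label{eq:phi}
\Phi_k(r)\le(8\mathrm e)^{r/8}\le2^{9r/16}\qquad\text{whenever }1\le k\le r/8\enspace.
\end{equation}
A class $C$ in the $n$-cube is \emph{maximum} if $|C|=\Phi_{\VC C}(n)$, and \emph{extremal} if it shatters exactly $|C|$ sets. It is \emph{isometric}, or a \emph{partial cube}, if any two of its concepts are joined by a shortest path of the cube with all vertices in $C$. Every maximum class is extremal, and every extremal class is isometric~\cite{L83,BCDK06}.

\subsection{Geodesic Classes}

A concept lies \emph{between} $u$ and $v$ if it agrees with them wherever they agree with each other.

\begin{definition}
Let $\rho\ge1$. A class $M$ is \emph{$\rho$-geodesic} if, for all $u,v\in M$ at distance more than $\rho$, some concept of $M\setminus\{u,v\}$ lies between $u$ and $v$. A \emph{monotone $\rho$-path} is a sequence of concepts in which consecutive terms are at distance at most $\rho$ and each coordinate changes at most once.
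\end{definition}

By induction on distance, $M$ is $\rho$-geodesic if and only if any two of its concepts are joined by a monotone $\rho$-path in $M$. Thus the $1$-geodesic classes are the partial cubes, and the condition weakens as $\rho$ grows. For instance, the bases of any matroid form a $2$-geodesic class. The property is preserved by projection onto a set of coordinates, and by passing to the subclass of concepts that vanish on given coordinates.

\subsection{Curves in a Finite Plane}

Let $s\ge1$ be an integer, $q\ge2s$ a prime, and $P=\F_q^2$. A \emph{curve} is the graph $L\subseteq P$ of a polynomial over $\F_q$ of degree less than $2s$. There are $q^{2s}$ curves, each with $q$ points, and two distinct curves share fewer than $2s$ points. Hence the curves shatter no set of $2s+1$ points, and so they cut at most $\Phi_{2s}(r)$ subsets from any $r$ points.

\begin{lemma}\label{lem:curve}
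Let $Q\subseteq P$ have density at least $\delta$, where $\delta q\ge1$. A uniformly random curve $L$ satisfies
\[
\Pr\left[\,|Q\cap L|\le\delta q/2\,\right]\ \le\ \left(\frac{4s^2}{\delta q}\right)^s\enspace.
\]
\end{lemma}

\begin{proof}
For $a\in\F_q$ let $Y_a$ indicate that the point of $L$ with first coordinate $a$ lies in $Q$. By interpolation these variables are $2s$-wise independent. Their sum $Y=|Q\cap L|$ has mean $\mu=|Q|/q\ge\delta q\ge1$.

Expand $\mathbb E(Y-\mu)^{2s}$ in the variables $Y_a-\mathbb EY_a$. A term vanishes unless each of its indices occurs at least twice, and $|\mathbb E(Y_a-\mathbb EY_a)^l|\le\mathbb EY_a$ for $l\ge2$. Group the remaining terms by the partition of $[2s]$ that records which indices are equal. Such a partition has at most $s$ parts. So there are at most $s^{2s}$ groups, each contributing at most $\mu^s$. Markov's inequality gives $\Pr[Y\le\mu/2]\le s^{2s}\mu^s(2/\mu)^{2s}=(4s^2/\mu)^s$.
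\end{proof}

\section{Bounding the Cardinality of a Geodesic Class}\label{sec:counting}

In this section we describe the targets that the walk needs, and show that a geodesic class containing them is large.

A \emph{position} on a finite set $X$ is a list of pairwise disjoint non-empty \emph{blocks} $B_1,\ldots,B_m\subseteq X$ with \emph{labels} $\lambda_1,\ldots,\lambda_m\in\{0,1\}$. A second position is obtained from it by \emph{splitting block $i$} if, for some $e$ with $i\le e\le m$, it has $e+1$ blocks and
\[
B'_j\subseteq B_j,\quad\lambda'_j=\lambda_j\quad(j\le e),\qquad\qquad
B'_{e+1}\subseteq B_i,\quad\lambda'_{e+1}=1-\lambda_i\enspace.
\]
We call $B'_{e+1}$ the \emph{new} block. The blocks $B_{e+1},\ldots,B_m$ are abandoned.

\begin{definition}\label{def:scheme}
Let $K,T\ge1$ and $\delta=6^{-T}$. A \emph{$(K,T)$-splitting scheme} on $X$ is a finite rooted tree of depth at most $T$, with a position at each node, such that:
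\begin{enumerate}
\item[(i)] The root has the single block $X$, with label $1$, and every leaf has $K+1$ blocks.
\item[(ii)] Every child is obtained from its parent by splitting a specified block.
\item[(iii)] Let a non-leaf node have blocks $B_1,\ldots,B_m$, let $i\in[m]$, and let $g_j:B_j\to[0,1]$ for $j\in[m]$ and $g:B_i\to[0,1]$ all have mean at least $\delta$. Then some child obtained by splitting block $i$ has the following property. The mean of each $g_j$ on $B'_j$ ($j\le e$), and the mean of $g$ on $B'_{e+1}$, is at least half the mean of the same function on its whole domain.
\end{enumerate}
A class on the coordinates $X\times P$ \emph{supports} the scheme if it contains the all-zero concept and, for every node $\pi$ and every curve $L$, a concept $c_{\pi,L}$ with
\begin{equation}\label{eq:target}
c_{\pi,L}(x,p)=\lambda_j\oplus\indic{p\in L}\qquad\text{whenever $x$ lies in block $B_j$ of $\pi$}\enspace.
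\end{equation}
\end{definition}

\begin{theorem}\label{thm:count}
Consider a $(K,T)$-splitting scheme with $H$ leaves, and suppose that $\delta q\ge4sT$ and $\delta q^2\ge3\rho$, where $\delta=6^{-T}$. Every $\rho$-geodesic class $M$ that supports the scheme satisfies
\[
|M|\ \ge\ \frac1{2H}\left(\frac{\delta q}{4s^2}\right)^{sK}\enspace.
\]
\end{theorem}

\begin{proof}
Choose curves $L_1,\ldots,L_T$ independently and uniformly. All other choices below are made by fixed deterministic rules, so the first $t$ steps of the walk depend only on $L_1,\ldots,L_t$.

\myparagraph{Construction of the Walk} After $t$ steps we have a node $\pi_t$ at depth $t$, a concept $w_t\in M$, and for each block $B_j$ of $\pi_t$ a \emph{background} $F_j\subseteq B_j\times P$ such that
\begin{equation}\label{eq:inv}
F_j\text{ has density at least }6^{-t}\text{ in }B_j\times P,\qquad w_t=1-\lambda_j\text{ on }F_j\enspace.
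\end{equation}
Initially $\pi_0$ is the root, $w_0$ is the all-zero concept, and $F_1=X\times P$. The walk ends when it reaches a leaf.

Suppose $\pi_{t-1}$ is not a leaf, so that $t\le T$. Follow a monotone $\rho$-path in $M$ from $w_{t-1}$ to the target $c_{\pi_{t-1},L_t}$. By \eqref{eq:target} and \eqref{eq:inv}, every $(x,p)\in F_j$ with $p\notin L_t$ changes somewhere along this path. The other coordinates of $F_j$ number at most $|B_j|q\le|F_j|/(\delta q)\le|F_j|/4$. We may therefore let $w_t$ be the first concept on the path at which at least a third of some background $F_i$ has changed. Fix such an $i$. The last move changed at most $\rho\le\delta q^2/3\le|F_j|/3$ coordinates, so at least a third of every $F_j$ is still unchanged.

Let $F_j^-$ be the unchanged part of $F_j$, and $F^+$ the changed part of $F_i$. Let $g_j(x)$ and $g(x)$ be the fractions of $p\in P$ for which $(x,p)$ lies in $F_j^-$ and in $F^+$ respectively. These functions have mean at least $6^{-(t-1)}/3\ge\delta$. Let $\pi_t$ be a child given by Definition~\ref{def:scheme}(iii). Its backgrounds are $F_j^-\cap(B'_j\times P)$ for $j\le e$, and $F^+\cap(B'_{e+1}\times P)$. Since $w_t=\lambda_i=1-\lambda'_{e+1}$ on $F^+$, condition \eqref{eq:inv} holds again.

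\myparagraph{What the Final Concept Records} Suppose the walk ends at the leaf $\pi$ with the concept $w$. Trace a block of $\pi$ back towards the root, keeping its index. Each of the $K$ blocks other than the first leads back to a step at which it was the new block, and we say that it was \emph{created} at that step. These $K$ steps are distinct. They are determined by $\pi$, as are the indices of the blocks split at them.

Let $B$ be such a block of $\pi$, with label $\lambda$, created at step $t$ by splitting block $i$. Let $G$ be the background $F_i$ at the start of step $t$, and put
\[
Z=\{(x,p)\in G:\ x\in B,\ w(x,p)\ne\lambda\}\enspace.
\]
The final background of $B$ is contained in $Z$, so $Z$ has density at least $\delta$ in $B\times P$. Choose $x\in B$ to maximise the size of $Q_t=\{p:(x,p)\in Z\}$. Then $Q_t$ has density at least $\delta$ in $P$. Note that $Q_t$ is a function of $w$, $\pi$ and $L_1,\ldots,L_{t-1}$ alone.

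We claim that each point $p\in Q_t\cap L_t$ lies on a later curve. Block $i$ had label $1-\lambda$, so $w_{t-1}(x,p)=\lambda$ by \eqref{eq:inv}. Since $p\in L_t$, the target of step $t$ also has value $\lambda$ at $(x,p)$, and hence so does $w_t$. At each later step $t'$ the point $x$ lies in a block with label $\lambda$, so the target has value $\lambda$ at $(x,p)$ unless $p\in L_{t'}$. If $p$ lay on no later curve we would therefore have $w(x,p)=\lambda$, contrary to $p\in Q_t$. This proves the claim. If the $T$ curves are distinct, it follows that
\begin{equation}\label{eq:miss}
|Q_t\cap L_t|\le2sT\le\delta q/2\enspace.
\end{equation}

\myparagraph{Counting the Outcomes} Now fix any $w\in M$ and any leaf $\pi$. For each of the $K$ creation steps $t$ of $\pi$, define $Q_t$ by the formulas above whenever the first $t-1$ steps follow the path from the root to $\pi$. Let $A_t$ be the event that they do so, that $Q_t$ has density at least $\delta$, and that $|Q_t\cap L_t|\le\delta q/2$.

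The event $A_t$ is determined by $L_1,\ldots,L_t$. By Lemma~\ref{lem:curve}, its probability conditional on $L_1,\ldots,L_{t-1}$ is at most $\beta=(4s^2/(\delta q))^s$. So all $K$ events occur with probability at most $\beta^K$. By \eqref{eq:miss}, they all occur if the curves are distinct and the walk ends at $(w,\pi)$.

Since $q\ge4T$, the curves are distinct with probability at least $1-T^2/q^2\ge1/2$. Summing over the pairs $(w,\pi)$ gives $1/2\le|M|H\beta^K$, as required.
\end{proof}

\section{A Splitting Scheme from Affine Functions}\label{sec:affine}

Our first scheme abandons no blocks. It is small, but the VC dimension of its targets grows with $K$.

\begin{proposition}\label{prop:affine}
For each $K\ge1$ there is a $(K,K)$-splitting scheme with $|X|=2^{8K}$ and at most $2^{9K^2}$ leaves. For every $s\ge1$ and prime $q\ge2s$, it is supported by a class of VC dimension less than $\max\{16s,160K\}$.
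\end{proposition}

\begin{proof}
Take $X=\F_2^{8K}$. A node at depth $t$ will have $m=t+1$ blocks, each an affine subspace of dimension $8K-t$. If $t<K$, it has a child for each $i\in[m]$ and each affine function $f:X\to\F_2$ that is non-constant on every block. The blocks of this child are
\[
B'_j=\{x\in B_j:f(x)=\lambda_j\}\quad(j\le m),\qquad B'_{m+1}=\{x\in B_i:f(x)=1-\lambda_i\}\enspace.
\]
There are at most $(K2^{8K+1})^K\le2^{9K^2}$ leaves.

To verify (iii), choose $f$ uniformly among all affine functions, so that its values are uniform and pairwise independent. It is constant on a block $B$ with probability $1/|B|$. Suppose $g:B\to[0,1]$ has mean $\mu\ge\delta$. The sum of $g$ over the points where $f$ takes a prescribed value has expectation $\mu|B|/2$ and variance at most $\mu|B|/4$. By Chebyshev's inequality, it is less than $\mu|B|/4$ with probability at most $4/(\delta|B|)$. Over all blocks and all $m+1$ functions, the failure probability is at most $5(K+1)6^K2^{-7K}<1$. Any $f$ that avoids these failures halves each block and gives the required child.

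Let $C$ consist of the all-zero concept and the concepts $(x,p)\mapsto f(x)\oplus\indic{p\in L}$, for $f$ affine and $L$ a curve. At each node some affine function agrees with all the labels: the constant $1$ at the root, and otherwise the function defining the node. So $C$ supports the scheme. On $r=\max\{16s,160K\}$ coordinates, \eqref{eq:phi} shows that $C$ realises at most
\[
1+2^{8K+1}\Phi_{2s}(r)\le2^{2+r/20+9r/16}<2^r
\]
labellings.
\end{proof}

\section{A Splitting Scheme from Ordered Trees}\label{sec:trees}

The main result of this section removes the dependence of the VC dimension on $K$.

\begin{theorem}\label{thm:scheme}
There is an absolute constant $a$ with the following property. For each $K\ge1$ there is a $(K,T)$-splitting scheme for which $|X|$, $6^T$ and the number of leaves are all at most $2^{2^{aK}}$. For every $s\ge1$ and prime $q\ge2s$, it is supported by a class of VC dimension at most $16s$.
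\end{theorem}

The blocks will be sets of words with a given prefix. We first find sparse families of tuples of letters with which to extend the prefixes. It will be important that $\Delta$ below does not depend on $J$.

\begin{lemma}\label{lem:tuples}
Let $k\ge2$ and $0<\eta\le1$, and put $\ell=\lceil16k(2/\eta)^k\rceil$ and $\Delta=\lceil2k\ell/\eta\rceil$. Let $J\ge1$, and let $\Sigma$ be an alphabet of $N=(J\ell k^2)^2$ letters. There are pairwise disjoint sets $E_1,\ldots,E_J\subseteq\Sigma^k$ such that:
\begin{enumerate}
\item[(a)] no tuple in their union repeats a letter, and two distinct tuples in the union have at most one letter in common;
\item[(b)] each letter occurs in at most $\Delta$ tuples of each $E_j$;
\item[(c)] each $E_j$ meets $A_1\times\cdots\times A_k$ whenever $A_1,\ldots,A_k\subseteq\Sigma$ have density at least $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
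For each $j\in[J]$ sample $\ell N$ tuples, all independently and uniformly. A product of $k$ sets of density at least $\eta/2$ contains in expectation at least $16kN$ of the samples for a given $j$. By the Chernoff bound, it contains at most $8kN$ of them with probability at most $\exp(-2kN)$. The probability that this happens for some product and some $j$ is at most $J2^{kN}\exp(-2kN)<1/2$.

Call a sample bad if it repeats a letter or has two distinct letters in common with another sample. The expected number of bad samples is at most
\[
J\ell N\cdot\frac{k^2}{2N}+(J\ell N)^2\cdot\frac{k^4}{2N^2}\ \le\ N\enspace.
\]
So with probability at least $1/2$ there are at most $2N$. Fix an outcome with both properties and delete the bad samples. The resulting sets $E_j$ are disjoint and satisfy (a), and each meets every product of sets of density at least $\eta/2$.

For each $j$, at most $k\ell N/\Delta\le\eta N/2$ letters occur in more than $\Delta$ tuples of $E_j$. Delete from $E_j$ all tuples containing such a letter, which gives (b). For (c), remove these letters from $A_1,\ldots,A_k$. The remaining sets have density at least $\eta/2$, so their product contains a tuple of $E_j$, and that tuple was not deleted.
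\end{proof}

Next we give the rule for abandoning blocks. A \emph{shape} is a sequence of integers $h=(h_1,\ldots,h_m)$ with $h_1=0$ and $1\le h_{j+1}\le h_j+1$. Equivalently, it lists the depths of the vertices of an ordered rooted tree in depth-first order. For $i\in[m]$ let $e(i)$ be the largest $e\in\{i,\ldots,m\}$ such that $h_j>h_i$ for all $i<j\le e$. \emph{Splitting $h$ at $i$} produces the shape
\[
(h_1,\ldots,h_{e(i)},\,h_i+1)\enspace.
\]
In terms of the tree, we delete everything that comes after the subtree of $i$ and give $i$ a new last child. Although a split may shorten the shape drastically, repeated splitting must eventually lengthen it.

\begin{lemma}\label{lem:shapes}
Starting from $(0)$, any sequence of splits reaches a shape with $K+1$ terms within $4^K$ steps.
\end{lemma}

\begin{proof}
If $e(i)=m$, the split extends $h$. Otherwise $h_{e(i)+1}\le h_i$, so the split increases this term and keeps all earlier ones. In both cases the shape increases lexicographically, so no shape recurs. The number of shapes with $m$ terms is a Catalan number, at most $4^{m-1}$. Hence fewer than $4^K$ shapes have at most $K$ terms. Finally, a split increases the length by at most one.
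\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
Put $T=4^K$ and $\delta=6^{-T}$. Apply Lemma~\ref{lem:tuples} with $k=K+1$, $\eta=\delta/2$ and $J=K^2(K\Delta)^T$, and let $X=\Sigma^T$. For a word $\sigma$ of length at most $T$, let $\langle\sigma\rangle\subseteq X$ be the set of words with prefix $\sigma$.

\myparagraph{Construction of the Scheme} A node at depth $t$ carries a shape $(h_1,\ldots,h_m)$ and distinct words $\sigma_1,\ldots,\sigma_m$ of length $t$. Its blocks are $B_j=\langle\sigma_j\rangle$, with labels $\lambda_j=(1+h_j)\bmod2$. The root carries the shape $(0)$ and the empty word. Nodes with $K+1$ blocks are leaves.

We build the tree one level at a time. Consider the pairs $(\pi,i)$ in which $\pi$ is a non-leaf node at depth $t$ and $i$ is the index of one of its blocks. Give each pair a colour $\chi(\pi,i)\in[J]$, so that distinct pairs whose nodes have a word in common receive different colours. For each pair $(\pi,i)$ and each $(\alpha_1,\ldots,\alpha_{K+1})\in E_{\chi(\pi,i)}$, create a child of $\pi$. Its shape is that of $\pi$ split at $i$, and with $e=e(i)$ its words are
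\[
\sigma_1\alpha_1,\ \ldots,\ \sigma_e\alpha_e,\ \sigma_i\alpha_{e+1}\enspace.
\]
These words end in distinct letters, and the child is obtained by splitting block $i$.

We check that the colouring exists. By Lemma~\ref{lem:tuples}(b), a node carrying $\sigma$ has at most $K\Delta$ children carrying a given word $\sigma\alpha$. By induction, each word of length $t$ is carried by at most $(K\Delta)^t$ nodes. A non-leaf node has at most $K$ words, so each pair must differ in colour from fewer than $K^2(K\Delta)^t\le J$ others. Greedy colouring therefore succeeds.

By Lemma~\ref{lem:shapes} the depth is at most $T$. For Definition~\ref{def:scheme}(iii), suppose a function $\langle\sigma\rangle\to[0,1]$ has mean $\mu\ge\delta$. The letters $\alpha$ for which it has mean at least $\mu/2$ on $\langle\sigma\alpha\rangle$ have density at least $\mu/2\ge\eta$. Let $A_1,\ldots,A_{e+1}$ be these sets of letters for $g_1,\ldots,g_e,g$, and let any remaining $A_j$ equal $\Sigma$. Lemma~\ref{lem:tuples}(c) supplies the required child.

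As for size, $\log\ell$ and $\log\Delta$ are $O(KT)$, so $\log J$ and $\log N$ are $O(KT^2)$. We have $|X|=N^T$, and there are at most $(K\Delta N)^T$ leaves. The logarithms of these numbers, and of $6^T$, are $O(KT^3)=2^{O(K)}$.

\myparagraph{Two Words Determine a Node} Distinct nodes at the same depth have at most one word in common. For suppose they share two words. These end in different letters, so the tuples defining the two nodes share two letters. By Lemma~\ref{lem:tuples}(a) and the disjointness of the $E_j$, they are the same tuple and have the same colour. The parents of the two nodes share a word, so by the choice of colours both nodes come from the same pair $(\pi,i)$. Hence the nodes coincide.

\myparagraph{Two Points Cannot Alternate} Call a point of $X$ \emph{live} at a node if it lies in one of the blocks, and call the index of that block its \emph{index}. Along a downward path in the scheme, the set of live points can only shrink, and live points in different blocks stay in different blocks. Say that a point \emph{moves} at a step if it enters the new block. A move increases the point's index and reverses its label. A point that stays live without moving keeps both. Moreover, a step at which a point of index $j$ stays live preserves the first $j$ terms of the shape.

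We claim that the following is impossible for points $u,v$ that stay live throughout: $u$ moves without $v$ at step $t_1$, then $v$ moves at step $t_2>t_1$, and then $u$ moves at step $t_3>t_2$. After step $t_1$ the two points never move together. So we may choose the steps such that neither point moves strictly between $t_1$ and $t_2$, and $u$ does not move strictly between $t_2$ and $t_3$.

After step $t_1$ the point $u$ lies in the last block, so the indices $i$ of $v$ and $j$ of $u$ satisfy $i<j$. Step $t_2$ splits block $i$; write $e$ for $e(i)$ at that step. Since $u$ stays live we have $i<j\le e$, and so $h_j>h_i$. After the step, $v$ has index $e+1>j$, and
\[
h_{e+1}=h_i+1\le h_j\enspace.
\]
While $v$ stays live, its index is at least $e+1$ and these two terms of the shape are preserved. Step $t_3$ splits block $j$, and the displayed inequality gives $e(j)\le e$ at that step. The block containing $v$ is therefore abandoned, a contradiction.

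\myparagraph{Counting Labellings Along a Path} Extend the terms above to coordinates $(x,p)\in X\times P$ by applying them to the word $x$. Fix a set $R$ of $r$ coordinates. The \emph{profile} of a node is the partial function that sends each live member of $R$ to the label of its block. We show that at most $r^2+r+1$ profiles occur along any downward path.

Consider a segment of the path on which the live part of $R$ is a fixed set $U$ of size $l\ge1$. At each step in the segment, the profile is reversed on the set $S$ of members of $U$ that move. This set consists of the members of $U$ with a certain prefix, whose length is the depth reached. Any two sets of this form are nested or disjoint, so at most $2l-1$ of them are non-empty.

List the non-empty sets $S$ in the order in which they occur. The list has no subsequence $S,S',S$ with $S'\ne S$. Indeed, the prefixes lengthen along the path, so if $S$ and $S'$ met we would have $S\supseteq S'\supseteq S$. If they were disjoint, any $u\in S$ and $v\in S'$ would alternate in the way just excluded.

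The list thus consists of at most $2l-1$ runs of equal sets. During a run the profile alternates between its value at the start of the run and one other value. So at most $2l$ profiles occur on the segment. Since the live sets are nested, there is at most one maximal segment for each $l$. Including the empty profile, the total is at most $1+\sum_{l=1}^r2l=r^2+r+1$.

\myparagraph{Computing VC Dimension} Define $c_{\pi,L}$ by \eqref{eq:target} on the coordinates live at $\pi$, and by $0$ elsewhere. Let $C$ consist of these concepts and the all-zero concept. It supports the scheme.

Suppose $C$ shatters a set of $r+2$ coordinates. Among them choose $y\ne z$ for which the longest common prefix of their words is as short as possible, say of length $t_0$. All $r+2$ words begin with this prefix. Let $R$ be the other $r$ coordinates. The concepts with value $1$ at both $y$ and $z$ realise all $2^r$ labellings of $R$, and each is of the form $c_{\pi,L}$ with $y$ and $z$ live at $\pi$.

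If $y$ and $z$ lie in the same block of $\pi$, then so does all of $R$, and the profile is one of the two constant functions. Now consider the nodes at which $y$ and $z$ are live and lie in different blocks. Each has depth greater than $t_0$. There is at most one at each depth, since two words determine a node. If such a node has depth greater than $t_0+1$, then its parent is such a node too. Hence all these nodes lie on one downward path, and in total at most $r^2+r+3$ profiles arise.

The restriction of $c_{\pi,L}$ to $R$ is determined by the profile of $\pi$ and by the set $\{(x,p)\in R:p\in L\}$. Therefore
\[
2^r\le(r^2+r+3)\,\Phi_{2s}(r)\enspace.
\]
This fails for $r=16s-1$. When $s=1$, the right side is $243\cdot121=29403<2^{15}$. When $s\ge2$, \eqref{eq:phi} bounds it by $256s^2\,\Phi_{2s}(16s)\le256s^2\,2^{9s}<2^{16s-1}$. So $C$ shatters no set of $16s+1$ coordinates.
\end{proof}

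\section{Inembeddability into Geodesic Classes}\label{sec:main}

We now combine the counting bound with the two schemes.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold for all integers $d\ge16$ and $n\ge d^{20}$.
\begin{itemize}
\item There is a VC-$d$ class $C\subseteq\{0,1\}^n$ such that every $n^{0.9}$-geodesic class $M\subseteq\{0,1\}^n$ containing $C$ has
\[
|M|\ge n^{cd\log\log n}\qquad\text{and}\qquad\VC M\ge cd\log\log n\enspace.
\]
\item If also $d\ge\log n$, there is a VC-$d$ class for which the same holds with $\log n$ in place of $\log\log n$.
\end{itemize}
In particular, these bounds apply to every partial cube, every extremal class and every maximum class containing $C$.
\end{theorem}

\begin{proof}
We may assume that $n$ exceeds a large absolute constant, since the finitely many other pairs $(d,n)$ are handled by decreasing $c$. Put $s=\lfloor d/16\rfloor$, so that $d/32\le s\le n^{1/20}/16$.

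\myparagraph{Choice of Parameters} For the first statement, use Theorem~\ref{thm:scheme} with the largest $K$ such that $2^{2^{aK}}\le n^{1/40}$. Then $K=\Omega(\log\log n)$. For the second, use Proposition~\ref{prop:affine} with $K=\lfloor(\log n)/180\rfloor$, so that $160K\le d$. In both cases the scheme satisfies
\[
|X|\le n^{1/20},\qquad\delta=6^{-T}\ge n^{-1/40},\qquad H\le n^{K/20}\enspace.
\]
By Bertrand's postulate there is a prime $q$ with $\frac12\sqrt{n/|X|}\le q\le\sqrt{n/|X|}$. For large $n$,
\[
\delta q\ge\tfrac12n^{0.45}\ge4sT,\qquad
\delta q^2\ge\tfrac14n^{0.925}\ge3n^{0.9},\qquad
\frac{\delta q}{4s^2}\ge n^{0.35}\enspace.
\]

\myparagraph{Construction of $C$} In both cases the scheme is supported by a class of VC dimension at most $d$ on the $|X|q^2\le n$ coordinates $X\times P$. Pad its concepts with zeros to length $n$. Adding one concept raises the VC dimension by at most one, so we can enlarge the result to a class $C$ of VC dimension exactly $d$.

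\myparagraph{Inembeddability} Let $M\supseteq C$ be $n^{0.9}$-geodesic. Its concepts that vanish on the padding coordinates form an $n^{0.9}$-geodesic class on $X\times P$ that supports the scheme. By Theorem~\ref{thm:count},
\[
|M|\ \ge\ \frac{n^{0.35sK}}{2n^{K/20}}\ \ge\ n^{sK/4}\ \ge\ n^{dK/128}\enspace.
\]
Sauer's Lemma gives $|M|\le(n+1)^{\VC M}\le n^{2\VC M}$. Hence $\VC M\ge dK/256$, and both statements follow.
\end{proof}

\begin{remark}
Extra coordinates do not help. If an $n^{0.9}$-geodesic class in a larger cube has a projection onto $[n]$ that contains $C$, then the theorem applies to that projection.
\end{remark}

\section{Covering VC Classes by Geodesic Classes}\label{sec:cover}

For compression it would be enough to cover a VC-$d$ class by $2^{O(d)}$ extremal classes of dimension $O(d)$; see the discussion in~\cite{CKP20}, following~\cite{RR12,MW16}. Theorem~\ref{thm:main} rules this out even for partial cubes, and with arbitrary functions of $d$ in place of both bounds.

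For non-empty classes $M_1,M_2\subseteq\{0,1\}^n$ define
\[
M_1*M_2=\{(u_1,\ldots,u_i,v_{i+1},\ldots,v_n):\ u\in M_1,\ v\in M_2,\ 0\le i\le n\}\enspace.
\]

\begin{proposition}\label{prop:concat}
The class $M_1*M_2$ contains $M_1\cup M_2$ and has VC dimension at most $\VC{M_1}+\VC{M_2}+1$. It is $\rho$-geodesic if $M_1$ and $M_2$ are.
\end{proposition}

\begin{proof}
Taking the cut $i$ at $n$ and at $0$ gives the containment. Given $\VC{M_1}+\VC{M_2}+2$ coordinates, label the first $\VC{M_1}+1$ of them by a pattern that $M_1$ omits, and the rest by a pattern that $M_2$ omits. For any cut, either the first group lies wholly before it or the second wholly after it. So this labelling is not realised.

Consider two concepts given by $(u,v,i)$ and $(u',v',i')$, where $i\le i'$. First follow a monotone $\rho$-path from $u$ to $u'$, keeping the cut at $i$. Then advance the cut to $i'$, one coordinate at a time. Finally follow a monotone $\rho$-path from $v$ to $v'$. The three stages act on disjoint sets of coordinates, so together they form a monotone $\rho$-path.
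\end{proof}

Applying the proposition repeatedly gives the following.

\begin{corollary}
If the class $C$ in the first part of Theorem~\ref{thm:main} is covered by $m$ classes, each $n^{0.9}$-geodesic and of VC dimension at most $D$, then $m(D+1)>cd\log\log n$.
\end{corollary}

\begin{remark}
The geodesic hypothesis in Theorem~\ref{thm:main} cannot be replaced by connectedness. For any VC-$d$ class $C$, the class $C*\{0\}$ contains $C$, has VC dimension at most $d+1$, and induces a connected subgraph of the cube.
\end{remark}

\section{Conclusion}\label{sec:conc}

We have shown that classes of VC dimension $16$ need not embed into partial cubes of bounded VC dimension, or even of polynomial cardinality. Embedding into maximum classes is therefore already obstructed by one of their most basic properties, the existence of shortest paths between concepts. The obstruction survives long jumps along the paths, extra coordinates, and coverings by boundedly many classes.

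Two questions remain. First, we have not optimised the constant $16$. Every VC-$1$ class lies in an isometric tree~\cite[Proposition~9]{CKP20}, but our proof does not decide whether embeddings into partial cubes have bounded cost in dimensions $2$ to $15$. Second, we prove no matching upper bounds. For fixed $d$ the loss from $\log n$ to $\log\log n$ comes from the exponential number of steps in Lemma~\ref{lem:shapes}, and it would be interesting to know whether this loss can be avoided.

\end{document}
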